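# Sharp a priori bounds for budgeted robust linear optimization with independent or sign-symmetric data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the probability that a solution of a robust linear program with uncertainty budget $\Gamma$ violates a constraint whose coefficients are bounded random variables with a known distribution. Kang, Brisimi and Paschalidis treated independent symmetric coefficients. Their bound is the Chernoff estimate of $\mathbf P[S>\Gamma]$, where $S$ is the sum of the centered coefficients, each scaled to $[-1,1]$. We show that the exact tail of $S$ can be used instead, after a constant shift. Suppose the signs of the decision variables are known; otherwise one maximizes over sign patterns. No a priori bound can be smaller than $\mathbf P[S>\Gamma]$. For independent coefficients, symmetric or not, we prove the bound $\mathbf P[S>\Gamma-2]$ whenever $\Gamma\ge4$. For coefficients whose joint law is invariant under sign changes, independent or not, we prove the bound $\mathbf P[S>\Gamma-1]$ for all $\Gamma>0$. Neither shift can be reduced. In the setting of the earlier theorem, this locates the smallest safe budget to within one unit at every risk level below $1/2$. For independent coefficients with densities of uniformly bounded variation, we determine that budget exactly when the risk level is fixed below $1/2$ and the number of coefficients is large.

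**Keywords** Robust optimization, Linear programming, Data uncertainty, Contraction principle, Inventory control.

## 1 Introduction

The robust formulation of Bertsimas and Sim [BS04] protects each constraint of a linear programming (LP) problem against deviations of limited total size. That size is the *uncertainty budget* $\Gamma$. A larger budget gives a safer solution and a worse objective value. One would therefore like to know, before solving the problem, the smallest budget that keeps the violation probability below a given level $\epsilon$.

For $n$ independent symmetric coefficients, [BS04] gives the bound $\exp(-\Gamma^2/2n)$ and a sharper binomial bound. Neither uses the actual distributions. Kang, Brisimi and Paschalidis [KBP15, Theorem 2] brought these in. Let $\eta_1,\dots,\eta_n\in[-1,1]$ be the scaled deviations. Under independence and symmetry, they proved that the violation probability is at most

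$$\exp\Big(-\sup_{\theta\ge0}\Big\{\theta\Gamma-\sum_{j}\log\mathbf E[e^{\theta\eta_j}]\Big\}\Big).\tag{1}$$

Guzman, Matthews and Floudas [GMF17] developed a priori bounds for known symmetric and asymmetric distributions. Bertsimas, den Hertog and Pauphilet [BHP21] treated general uncertainty sets under sub-Gaussian noise. For related exponential bounds, see [NS06] and [CSS07].

Bound (1) can be far from the truth. For identically distributed data and fixed $\epsilon<1/2$, the budget it prescribes is too large by an amount of order $\sqrt n$ (see Section 2.4). Normal approximations with error terms, such as those of Talagrand [Tal95] and of Fan, Grama and Liu [FGL12], recover the factor that the Chernoff estimate loses, up to their error constants and within a restricted range. The recent weighted formulation of Bertsimas, de Moor, den Hertog and Donnini [BMHD26] is exact for Gaussian data and asymptotic otherwise.

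We take another route. The problem reduces to comparing a weighted sum $\sum_j\gamma_j\eta_j$, with unknown weights $\gamma_j\in[0,1]$, to the plain sum $S=\sum_j\eta_j$. Three comparisons of this kind are closest to our work.

- For independent symmetric variables, Kahane's contraction principle compares the tails at the cost of a factor 2 [LT91, Theorem 4.4]. In the budget, that factor again costs order $\sqrt n$.
- For independent variables with symmetric unimodal densities, Birnbaum's theorem [Bir48] compares them with no loss.
- Dzindzalieta, Juškevičius and Šileikis [DJŠ12] found the exact worst case over all independent symmetric laws on $[-1,1]$. Their bound is distribution-free.

Our main result is a contraction principle with factor 1 and an additive shift. If the $\eta_j$ are independent, have mean zero, and each takes values in an interval of length $h$, then

$$\mathbf P\Big[\sum_j\gamma_j\eta_j>t+h\Big]\le\mathbf P\Big[\sum_j\eta_j>t\Big]\qquad\text{for all }t\ge h,\ \boldsymbol\gamma\in[0,1]^n .$$

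For sign-symmetric vectors in $[-1,1]^n$, a shift of 1 suffices for all $t>-1$, without independence. Both shifts are optimal.

Several classical ideas enter the proofs. The sign-symmetric case combines the summation by parts behind Kahane's principle with the reflection principle. In the independent case we place an analytic expression between two tails one step apart, as Zubkov and Serov [ZS13] did for the binomial law. Our expression is the inversion integral for lattice tails, applied to sums that need not lie on a lattice. We study it using trigonometric convexity [Lev96] and paths of steepest descent [Dan54]. The main new step is to show that it is monotone in every weight.

Section 2 sets up the model, proves the bounds, and applies them to the choice of the budget. Section 3 treats an inventory problem, and Section 4 concludes. Two supporting proofs are in the Appendix.

**Notational Conventions:** Vectors are boldface, and $\mathbf x'$ is the transpose of $\mathbf x$. We write $y_+=\max\{y,0\}$. The endpoints of the support of a bounded random variable $X$ are $X_{\min}$ and $X_{\max}$. The letter $i$ is the imaginary unit, and $\operatorname{Log}$ is the principal logarithm.

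## 2 Robust Linear Optimization

### 2.1 A Constraint with Data Uncertainty

Budgets are assigned row by row, so we fix one constraint $\mathbf a'\mathbf x\le b$ of an LP problem. Let $\bar{\mathbf a}=\mathbf E[\mathbf a]$. The uncertain entries are

$$a_j=\bar a_j+\hat a_j\eta_j,\qquad j=1,\dots,n,$$

where $\hat a_j>0$ and each $\eta_j$ is a nonconstant random variable in $[-1,1]$ with mean zero. Any other entries are deterministic. Put $S=\sum_j\eta_j$ and $S_{\boldsymbol\gamma}=\sum_j\gamma_j\eta_j$. We use the following assumptions one at a time.

**Assumption I** *The $\eta_j$ are independent, and each takes values in some interval of length $h$, where $0<h\le2$.*

**Assumption S** *The law of $(\eta_1,\dots,\eta_n)$ is unchanged when any set of coordinates is multiplied by $-1$.*

Independent data always satisfy Assumption I with $h=2$. The hypotheses of [KBP15, Theorem 2] imply both assumptions.

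### 2.2 The Robust Formulation

For a budget $\Gamma>0$, the robust constraint is

$$\bar{\mathbf a}'\mathbf x+\max\Big\{\sum_{j=1}^n\hat a_jx_jy_j\ :\ |y_j|\le1,\ \sum_{j=1}^n|y_j|\le\Gamma\Big\}\le b.\tag{2}$$

Fix the law of $(\eta_1,\dots,\eta_n)$. Let $V(\Gamma)$ be the supremum of $\mathbf P[\mathbf a'\mathbf x>b]$ over all $\bar{\mathbf a},\hat{\mathbf a},b$ and all $\mathbf x$ that satisfy (2) and have $x_1,\dots,x_n\ge0$. Thus $V$ is the best possible a priori bound. It is nonincreasing in $\Gamma$.

Any other sign pattern of $\mathbf x$ is handled by replacing $\eta_j$ with $-\eta_j$ for the nonpositive variables. If several patterns are possible, one takes the maximum over them in each bound below. Under Assumption S, all patterns give the same bound.

The second inequality in the next lemma is the reduction used in [BS04] and [KBP15].

**Lemma 1** *For $\Gamma>0$ and $1\le k\le n$,*

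$$\mathbf P[\eta_1+\dots+\eta_k>\Gamma]\ \le\ V(\Gamma)\ \le\ \sup_{\boldsymbol\gamma\in[0,1]^n}\mathbf P[S_{\boldsymbol\gamma}>\Gamma].$$

Proof: Take $\bar a_j=\hat a_j=1$ and $b=k+\Gamma$. Let $x_j=1$ for $j\le k$ and $x_j=0$ otherwise. This vertex of $[0,1]^n$ satisfies (2), so it is even the robust optimum over the cube for a suitable objective. It violates the constraint exactly when $\eta_1+\dots+\eta_k>\Gamma$.

For the upper bound we may assume $\Gamma\le n$, since otherwise no violation occurs. Let $r_j=\hat a_jx_j\ge0$, and let $r$ be the $\lceil\Gamma\rceil$th largest of these numbers. The maximum in (2) equals $\Gamma r+\sum_j(r_j-r)_+$. A violation forces $\sum_jr_j\eta_j$ to exceed this value. Since $\eta_j\le1$, it follows that

$$\sum_j\min\{r_j,r\}\,\eta_j>\Gamma r.$$

This is impossible if $r=0$. Otherwise take $\gamma_j=\min\{r_j/r,1\}$. □

### 2.3 Bounds on the Constraint Violation Probability

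**Theorem 1** *(a) Under Assumption I, for every $\Gamma\ge2h$,*

$$\mathbf P[S>\Gamma]\le V(\Gamma)\le\mathbf P[S>\Gamma-h].\tag{3}$$

*(b) Under Assumption S, for every $\Gamma>0$,*

$$\mathbf P[S>\Gamma]\le V(\Gamma)\le\mathbf P[S>\Gamma-1].\tag{4}$$

*(c) Neither the shift $h$ in (3) nor the shift $1$ in (4) can be replaced by a smaller constant. This remains so if one considers only independent, identically distributed data and budgets above any fixed threshold.*

Part (a) needs some lower limit on $\Gamma$. Let the $\eta_j$ be independent, equal to $1/9$ with probability $0.9$ and to $-1$ otherwise. For $\Gamma<1/9$, Lemma 1 gives $V(\Gamma)\ge0.9$, while $\mathbf P[S>\Gamma-h]\to1/2$ as $n\to\infty$. We do not claim that $2h$ is the smallest admissible limit.

The lower bounds in (3) and (4) are contained in Lemma 1. We prove the rest in three subsections, starting with the simplest.

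#### 2.3.1 A Bound without Independence

Proof of Theorem 1(b): Fix $\boldsymbol\gamma\in[0,1]^n$ and relabel so that $\gamma_1\ge\dots\ge\gamma_n$. Let $S_k=\sum_{j\le k}\eta_j$ and $T_k=\sum_{j\le k}\gamma_j\eta_j$, with $S_0=T_0=0$. For $k\ge1$, summation by parts gives

$$T_k=(1-\gamma_1)S_0+\sum_{j=1}^{k-1}(\gamma_j-\gamma_{j+1})S_j+\gamma_kS_k\ \le\ \max_{0\le j\le k}S_j.\tag{5}$$

Let $\nu$ be the first $k\in\{0,\dots,n\}$ with $S_k>\Gamma-1$. By (5), $\nu$ exists whenever $T_n>\Gamma$. The steps are at most 1, so $S_j\le\Gamma$ for all $j\le\nu$. By (5) again, $T_\nu\le\Gamma$.

When $\nu$ exists, reverse the signs of $\eta_{\nu+1},\dots,\eta_n$. This map preserves each event $\{\nu=k\}$, and by Assumption S it preserves probability. If $T_n>\Gamma$ and $S_n\le\Gamma-1$, the new totals satisfy

$$2T_\nu-T_n<\Gamma,\qquad 2S_\nu-S_n>\Gamma-1.$$

Therefore

$$\mathbf P[T_n>\Gamma,\ S_n\le\Gamma-1]\le\mathbf P[T_n<\Gamma,\ S_n>\Gamma-1].$$

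Adding $\mathbf P[T_n>\Gamma,\ S_n>\Gamma-1]$ to both sides gives $\mathbf P[T_n>\Gamma]\le\mathbf P[S_n>\Gamma-1]$. Now apply Lemma 1. □

#### 2.3.2 A Bound without Symmetry

Reflection is no longer available. We construct a quantity $Q$ that lies between two tails one step apart, and we show that it is nondecreasing in every weight.

Write $z=\theta+iu$ and $w=e^z$, and define

$$\mathscr S=\{|u|\le\pi\},\qquad \zeta(z)=z+e^{-z},\qquad L=\Big\{0<u<\pi,\ e^\theta=\frac{\sin u}{u}\Big\}.$$

Call a random variable $X$ *short* if it has mean zero and $0<X_{\max}-X_{\min}<1$. The following lemma is proved in Appendix A.

**Lemma 2** *Let $X$ be short. Then $\Lambda_X(z)=\log\mathbf E[e^{zX}]$ has a branch that is analytic near $\mathscr S$ and real on the real axis. It has the following properties.*

*(i) $\Lambda_X'$ is bounded on $\mathscr S$. It tends to $X_{\max}$ as $\theta\to+\infty$ and to $X_{\min}$ as $\theta\to-\infty$, uniformly in $u$.*

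*(ii) $\operatorname{Im}\Lambda_X'>0$ for $0<u\le\pi$.*

*(iii) For $g=\Lambda_X'$, and also for $g(z)=z$, there is a bounded function $p_g\ge0$ with*

$$\frac{g(z)}{w-1}=\int_0^\infty\frac{p_g(\alpha)\,d\alpha}{(1+\alpha)(w+\alpha)},\qquad |u|<\pi.$$

*For $g(z)=z$ one has $p_g=1$.*

*(iv) $\operatorname{Im}\Lambda_X\le0$ on $L$.*

Let $Z=X_1+\dots+X_n$ be a sum of independent short variables. Set

$$\Lambda=\sum_j\Lambda_{X_j},\qquad m_j(\theta)=\frac1\pi\operatorname{Im}\Lambda_{X_j}(\theta+i\pi),\qquad m=\sum_jm_j.$$

We have $\operatorname{Im}\Lambda_X(\theta+iu)=\int_0^u\operatorname{Re}\Lambda_X'(\theta+iv)\,dv$. Hence (i) and (ii) show that $m_j'>0$, and that $m_j$ increases from the lower to the upper endpoint of the support of $X_j$.

For $Z_{\min}<t<Z_{\max}$ there is therefore a unique $\theta^*$ with $m(\theta^*)=t$. Define

$$Q(Z,t)=\frac1{2\pi i}\int_{\theta^*-i\pi}^{\theta^*+i\pi}\frac{e^{\Lambda(z)-tz}}{e^z-1}\,dz,\tag{6}$$

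where the path lies in $\mathscr S$ and avoids $(-\infty,0]$.

**Lemma 3** *For $Z_{\min}<t<Z_{\max}$, we have $\mathbf P[Z\ge t+1]\le Q(Z,t)\le\mathbf P[Z>t]$.*

Proof: Let $f(y)=\sin\pi y$ for $y>0$, and $f(y)=0$ otherwise. Then $f\ge0$ on $(-\infty,1]$, and $f(y)\ge\sin\pi y$ on $[-1,\infty)$. We claim that for real $s,y$ and either choice of sign,

$$\mathbf E\big[e^{sX_j}f(y\pm X_j)\big]\ge\big|e^{\Lambda_{X_j}(s+i\pi)}\big|\,f(y\pm m_j(s)).\tag{7}$$

Note that $|X_j-m_j(s)|\le1$. If $y\pm m_j(s)\le0$, the left side is nonnegative and the right side is zero. Otherwise $y\pm X_j\ge-1$, so the left side is at least

$$\mathbf E[e^{sX_j}\sin\pi(y\pm X_j)]=\operatorname{Im}e^{i\pi y+\Lambda_{X_j}(s\pm i\pi)},$$

which equals the right side. Applying (7) to one independent summand at a time, we obtain

$$\mathbf E\big[e^{sZ}f(y\pm Z)\big]\ge0\qquad\text{whenever }y\pm m(s)\le1.\tag{8}$$

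Next, $Q(Z,t)=\mathbf E[\psi(Z-t)]$, where $\psi(y)=\frac1{2\pi i}\int e^{zy}(e^z-1)^{-1}dz$ along the path in (6). Push this path to the right when $y<1$. Push it to the left when $y>0$, collecting the residue 1 at the origin. This gives

$$\psi(y)=\frac{\sin\pi y}{\pi}\int_{\theta^*}^{\infty}\frac{e^{sy}\,ds}{1+e^s}\quad(y<1),\qquad
\psi(y)=1-\frac{\sin\pi y}{\pi}\int_{-\infty}^{\theta^*}\frac{e^{sy}\,ds}{1+e^s}\quad(y>0).$$

Consequently, for all real $y$,

$$\begin{aligned}
\mathbf 1_{\{y>0\}}-\psi(y)&=\frac1\pi\int_{-\infty}^{\theta^*}\frac{e^{sy}f(y)}{1+e^s}\,ds+\frac1\pi\int_{\theta^*}^{\infty}\frac{e^{sy}f(-y)}{1+e^s}\,ds,\\
\psi(y)-\mathbf 1_{\{y\ge1\}}&=\frac1\pi\int_{-\infty}^{\theta^*}\frac{e^{sy}f(y-1)}{1+e^s}\,ds+\frac1\pi\int_{\theta^*}^{\infty}\frac{e^{sy}f(1-y)}{1+e^s}\,ds.
\end{aligned}$$

Put $y=Z-t$ and take expectations. Fubini's theorem applies because $Z$ is bounded and $|f(y)|\le\pi y_+$. We have $m(s)<t$ for $s<\theta^*$ and $m(s)>t$ for $s>\theta^*$. By (8), all four integrands have nonnegative expectation. □

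The next lemma is the source of the monotonicity.

**Lemma 4** *Let $1\le t<Z_{\max}$. Let $0<\alpha<\beta$, both different from $e^{\theta^*}$. Then, along the vertical segment,*

$$I(\alpha,\beta):=\frac1{2\pi i}\int_{\theta^*-i\pi}^{\theta^*+i\pi}e^{\Lambda(z)-tz}\,\frac{w-1}{(w+\alpha)(w+\beta)}\,dz\ \ge\ 0.$$

Proof: We factor the integrand as $e^{\Psi}G'$ with $\operatorname{Im}G\ge0$. We then integrate by parts along a path on which $e^\Psi$ is positive and decreasing. Put $z^*=\theta^*+i\pi$.

*Step 1: the factorization.* Consider the region

$$\Omega=\Big\{0<u<\pi,\ e^\theta>\frac{\sin u}u\Big\}.$$

Its boundary consists of $[0,\infty)$, the curve $L$, and the line $u=\pi$. In $\Omega$ we have $\operatorname{Im}\zeta=u-e^{-\theta}\sin u\in(0,\pi)$. Hence $W=e^{\zeta}=we^{1/w}$ lies in the open upper half-plane there. On $[0,\infty)\cup L$ we have $W>0$. On the line $u=\pi$ we have $W=-\rho e^{-1/\rho}$ with $\rho=e^\theta$, which has a negative derivative in $\rho$.

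Let $\tilde\alpha=\alpha e^{-1/\alpha}$ and $\tilde\beta=\beta e^{-1/\beta}$, so that $0<\tilde\alpha<\tilde\beta$. In $\overline\Omega$, each of $W+\tilde\alpha$ and $w+\alpha$ has exactly one zero. For both it is simple and located at $\log\alpha+i\pi$. Therefore

$$R_\alpha=\operatorname{Log}(W+\tilde\alpha)-\operatorname{Log}(w+\alpha)$$

extends analytically from $\Omega$ to every point of $\overline\Omega$. Its imaginary part is zero on $[0,\infty)$. It is also zero on the line $u=\pi$, where the two arguments are both $0$ or both $\pi$. On $L$ it equals $-\arg(w+\alpha)<0$.

Define $R_\beta$ in the same way, and set

$$\Psi=\Lambda(z)-tz-e^{-z}+R_\alpha+R_\beta,\qquad
G=\frac{\operatorname{Log}(W+\tilde\alpha)-\operatorname{Log}(W+\tilde\beta)}{\tilde\beta-\tilde\alpha}.$$

Since $dW/dz=e^{1/w}(w-1)$, the integrand of $I(\alpha,\beta)$ equals $e^\Psi G'$. Moreover, $\operatorname{Im}G\ge0$ in $\Omega$, the function $G$ is real on $[0,\infty)$, and $G$ extends analytically to $z^*$.

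*Step 2: the sign of $\operatorname{Im}\Psi$ near the boundary.* Because $t\ge1$,

$$\operatorname{Im}(-tz-e^{-z})=-tu+e^{-\theta}\sin u\le0\quad\text{on }\overline\Omega.\tag{9}$$

There are four parts of the boundary to examine.

- On $L$, we have $\operatorname{Im}\Psi<0$ by (9), Lemma 2(iv) and Step 1.
- On the line $u=\pi$, we have $\operatorname{Im}\Psi=\pi(m(\theta)-t)$, which vanishes only at $z^*$.
- As $\theta\to+\infty$, we have $R_\alpha',R_\beta'=O(e^{-\theta})$, so $\Psi'\to Z_{\max}-t>0$ uniformly in $u$. Since $\Psi$ is real on $[0,\infty)$, it follows that $\operatorname{Im}\Psi>0$ in $\Omega$ for large $\theta$.
- As $\theta\to-\infty$ within $\Omega$, we have $u\to\pi$, $w\to0$ and $W\to0$. Thus $\operatorname{Im}R_\alpha$ and $\operatorname{Im}R_\beta$ tend to $0$, while $\operatorname{Im}\Lambda\to\pi Z_{\min}<0$. By (9), $\operatorname{Im}\Psi<0$ far enough to the left.

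Let $E$ be the closure of $\{z\in\Omega:\operatorname{Im}\Psi(z)=0\}$. We have shown that $E$ is compact, and that it can meet $\partial\Omega$ only in $[0,\infty)\cup\{z^*\}$.

*Step 3: the path.* We have $\operatorname{Im}\Psi'(z^*)=\pi m'(\theta^*)>0$. So for small $\tau\ge0$ the equation

$$\Psi(z(\tau))=\Psi(z^*)+\tau,\qquad z(0)=z^*,$$

defines a path. It enters $\Omega$, because $z'(0)=1/\Psi'(z^*)$ has negative imaginary part.

Near any $z_0\in\overline\Omega$ we can write $\Psi-\Psi(z_0)=\chi^k$, for a local analytic coordinate $\chi$ and an integer $k\ge1$. A path that reaches a point $z_0\in\Omega$ can therefore be continued along the ray $\chi>0$. The set $E$ contains finitely many critical points of $\Psi$. Each is passed at most once, since $\operatorname{Re}\Psi$ increases.

Continue the path in $\Omega$ over a maximal interval $0<\tau<\tau_1$. It stays in $E$, where $\Psi$ is bounded, so $\tau_1<\infty$. Its limit points as $\tau\uparrow\tau_1$ form a connected subset of the finite set $\{z\in E:\Psi(z)=\Psi(z^*)+\tau_1\}$. Hence the path converges. By maximality its limit lies on $\partial\Omega$, and the limit is not $z^*$. By Step 2 it is real.

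Reversing the direction gives a path $P$ from a point of $[0,\infty)$ to $z^*$, along which $A=e^\Psi$ is positive and decreasing. The local form of $\Psi$ shows that $P$ is rectifiable.

*Step 4: integration by parts.* The integrand of $I(\alpha,\beta)$ is analytic for $|u|<\pi$ and at $\theta^*\pm i\pi$, and it is real on the real axis. Conjugate symmetry and Cauchy's theorem give

$$\pi I(\alpha,\beta)=\operatorname{Im}\int_PA\,dG=A(z^*)\operatorname{Im}G(z^*)-\int_P\operatorname{Im}G\,dA\ \ge\ 0.\qquad\square$$

Proof of Theorem 1(a): Fix $0<\delta<1$. Put $X_j=\delta\eta_j/h$ and $t=\Gamma/h-1\ge1$. For $\boldsymbol\gamma\in(0,1]^n$, the variable $Z_{\boldsymbol\gamma}=\sum_j\gamma_jX_j$ is a sum of independent short variables. Write $\mathbf 1=(1,\dots,1)$. We show that

$$\mathbf P[Z_{\boldsymbol\gamma}\ge t+1]\le\mathbf P[Z_{\mathbf 1}>t].\tag{10}$$

We may assume that the left side is positive. Then $t$ is below the upper endpoint of the support of $Z_{\boldsymbol\gamma}$, and it stays so when the weights are increased. On this range of weights $Q(Z_{\boldsymbol\gamma},t)$ is defined, with $\Lambda(z)=\sum_j\Lambda_{X_j}(\gamma_jz)$. Since $m'>0$, the point $\theta^*$ depends smoothly on $\boldsymbol\gamma$.

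The derivative of (6) with respect to the position $\theta^*$ of its endpoints is

$$-\frac{\operatorname{Im}e^{\Lambda(z^*)-tz^*}}{\pi(1+e^{\theta^*})},\qquad z^*=\theta^*+i\pi .$$

It vanishes because $m(\theta^*)=t$. Hence, with $g=\Lambda_{\gamma_jX_j}'$,

$$\gamma_j\frac{\partial}{\partial\gamma_j}Q(Z_{\boldsymbol\gamma},t)=\frac1{2\pi i}\int_{\theta^*-i\pi}^{\theta^*+i\pi}e^{\Lambda(z)-tz}\,\frac{z\,g(z)}{w-1}\,dz.$$

This integrand has no pole at the origin, so we may take the path to be vertical. Apply Lemma 2(iii) to both $z/(w-1)$ and $g(z)/(w-1)$. We obtain

$$\gamma_j\frac{\partial}{\partial\gamma_j}Q(Z_{\boldsymbol\gamma},t)=\int_0^\infty\!\!\int_0^\infty I(\alpha,\beta)\,\frac{p_g(\beta)\,d\alpha\,d\beta}{(1+\alpha)(1+\beta)}.\tag{11}$$

To justify the exchange of integrals, put $\rho=e^{\theta^*}$ and note that $|w+\alpha|^2=(\rho-\alpha)^2+4\rho\alpha\cos^2(u/2)$ on the path. It follows that

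$$\int_0^\infty\frac{d\alpha}{(1+\alpha)|w+\alpha|}=O\big(1+|\log(\pi-|u|)|\big),$$

which is square integrable in $u$.

The function $I$ is symmetric in its arguments, so Lemma 4 gives $I\ge0$ almost everywhere. By (11), $Q$ is nondecreasing in each weight. Two applications of Lemma 3 now prove (10):

$$\mathbf P[Z_{\boldsymbol\gamma}\ge t+1]\le Q(Z_{\boldsymbol\gamma},t)\le Q(Z_{\mathbf 1},t)\le\mathbf P[Z_{\mathbf 1}>t].$$

In the original variables, (10) gives

$$\mathbf P[S_{\boldsymbol\gamma}\ge\Gamma/\delta]\le\mathbf P[S>(\Gamma-h)/\delta]\le\mathbf P[S>\Gamma-h].$$

Letting $\delta\uparrow1$ yields $\mathbf P[S_{\boldsymbol\gamma}>\Gamma]\le\mathbf P[S>\Gamma-h]$. Fatou's lemma extends this to weight vectors with zero entries. Lemma 1 completes the proof. □

#### 2.3.3 Tightness of the Shifts

Proof of Theorem 1(c): Fix $\epsilon\in(0,1/2)$. For an independent, identically distributed sequence $(\eta_j)$, let $q_k$ be the least $t$ with $\mathbf P[\eta_1+\dots+\eta_k>t]\le\epsilon$. By the central limit theorem, $q_k\to\infty$ and $q_k=O(\sqrt k)$.

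For (3), let $\eta_j=h_p(B_j-p)$, where the $B_j$ are Bernoulli with parameter $p<1/2$ and $h_p=\min\{h,1/(1-p)\}$. Given $c<h$, choose $p$ so close to $1/2$ that $2ph_p>c$.

Since $q_k\in h_p(\mathbb Z-kp)$, the difference $q_n-q_{n-2}$ is either at most $-2ph_p$ or at least $(1-2p)h_p$. If the second case held for all large $n$, then $q_n$ would grow linearly. So the first case holds for infinitely many $n$. For such $n$, put $\Gamma=q_n+c<q_{n-2}$. Lemma 1 gives

$$V(\Gamma)\ge\mathbf P[\eta_1+\dots+\eta_{n-2}>\Gamma]>\epsilon\ge\mathbf P[S>\Gamma-c].$$

For (4), let $\eta_j=\pm1$ with equal probabilities. Then $q_n-q_{n-1}$ is an odd integer, so it is at most $-1$ infinitely often. The same argument, with $n-1$ in place of $n-2$, rules out every $c<1$. □

### 2.4 The Inverse Problem

We now fix a risk level $\epsilon\in(0,1/2)$ and look for the budget. Call $\Gamma>0$ *safe* if $V(\Gamma)\le\epsilon$, and let $\Gamma^*$ be the infimum of the safe budgets. Let $q$ be the least $t$ with $\mathbf P[S>t]\le\epsilon$. Theorem 1 immediately gives the following.

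**Corollary 1** *(a) Under Assumption I, the budget $\max\{q,h\}+h$ is safe, and $q\le\Gamma^*\le\max\{q,h\}+h$.*

*(b) Under Assumption S, the budget $q+1$ is safe, and $q\le\Gamma^*\le q+1$.*

The examples of Section 2.3.3 show that the added constants $h$ and $1$ are optimal at every such $\epsilon$.

For independent data, $q$ is easy to compute. Round each $\eta_j$ up to a multiple of $\Delta/n$ and convolve the resulting distributions. The quantile obtained lies in $[q,q+\Delta]$. The robust problem is the same LP as before, and its optimal value can only improve as the budget falls.

For smooth data and long rows, the added constant disappears. The proof is in Appendix B.

**Theorem 2** *For every $\epsilon\in(0,1/2)$ and $K<\infty$ there is an $n_0(\epsilon,K)$ with the following property. If $n\ge n_0$ and the $\eta_j$ are independent, with densities of total variation at most $K$ on $\mathbb R$, then $V(q)=\epsilon$ and $\Gamma^*=q$.*

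Theorem 2 assumes neither symmetry nor unimodality. In particular, it covers the reverse-triangle distribution used in [KBP15], to which Birnbaum's theorem does not apply.

To compare with Bound (1), take independent, identically distributed symmetric data with variance $\sigma^2$. At $\Gamma=y\sigma\sqrt n$ with $y>0$, Bound (1) tends to $e^{-y^2/2}$. The budget it prescribes is therefore asymptotic to $\sigma\sqrt{2n\log(1/\epsilon)}$. In contrast, $q+1\sim\sigma\sqrt n\,\Phi^{-1}(1-\epsilon)$, where $\Phi$ is the standard normal distribution function. At $\epsilon=0.05$ the two constants are about $2.448$ and $1.645$, so the budget falls by about a third.

Bound (1) can still be the smaller bound in some instances, for example when $\Gamma$ is close to $n$. One may then take the minimum of the two. By Corollary 1(b), neither Bound (1) nor any other valid a priori bound can save more than one unit of budget over $q+1$.

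## 3 An Inventory Control Problem with Quality of Service Constraints

Consider the $N$-period model of [KBP15, Section 3]. The demands are $d_j=\bar d_j+\hat d_j\eta_j$, and all orders are placed in advance. Let $U_k$ be the initial stock plus the orders up to period $k$. With a single budget $\Gamma$, the robust service constraints are

$$U_k\ge\sum_{j\le k}\bar d_j+\max\Big\{\sum_{j\le k}\hat d_jy_j:\ |y_j|\le1,\ \sum_{j=1}^N|y_j|\le\Gamma\Big\},\qquad k=1,\dots,N.\tag{12}$$

**Proposition 1** *Let $S=\eta_1+\dots+\eta_N$, and let the ordering plan satisfy (12). Under Assumption I with $\Gamma\ge2h$, the shortage probability in each period is at most $\mathbf P[S>\Gamma-h]$. Under Assumption S with $\Gamma>0$, it is at most $\mathbf P[S>\Gamma-1]$.*

Proof: The $k$th constraint in (12) is (2) with $a_j=d_j$ and $b=U_k$, where $x_j=1$ for $j\le k$ and $x_j=0$ otherwise. Apply Theorem 1. □

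Here the signs are known in advance, so skewed demand needs no maximization over sign patterns. One quantile of $S$ gives a budget that meets the service level in each period separately. Conversely, suppose the $\hat d_j$ are equal and the last constraint in (12) is binding. Then the shortage probability in period $N$ is exactly $\mathbf P[S>\Gamma]$, so no budget below $q$ suffices.

## 4 Conclusion

We have replaced the Chernoff estimate in the distribution-dependent bound of [KBP15] by an exact tail probability with an optimal shift. The shift is 1 for sign-symmetric data, with no independence required. It is the range $h\le2$ for independent data and budgets $\Gamma\ge2h$, with no symmetry required. For independent data with densities of uniformly bounded variation, a fixed risk level below $1/2$ and large $n$, the smallest safe budget is exactly a quantile of $S$. We have not determined the least admissible threshold in Theorem 1(a), nor an explicit value of $n_0$ in Theorem 2.

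## Appendix

### A Proof of Lemma 2

Proof: Let $\ell=X_{\max}-X_{\min}<1$, and let $c$ be the midpoint of the support. Write $\mathbf E_\theta$ for expectation under the law tilted by $e^{\theta X}$. For $|u|<\pi/\ell$,

$$\big|\mathbf E_\theta[e^{iuX}]\big|\ge\mathbf E_\theta[\cos u(X-c)]\ge\cos(u\ell/2)>0.$$

So $M(z)=\mathbf E[e^{zX}]$ has no zeros in this wider strip, and the required branch exists.

(i) We have $\Lambda_X'(z)=\mathbf E_\theta[Xe^{iuX}]/\mathbf E_\theta[e^{iuX}]$. On $\mathscr S$ this gives

$$|\Lambda_X'(z)-X_{\max}|\le\frac{\mathbf E_\theta|X-X_{\max}|}{\cos(\pi\ell/2)}.$$

The right side is bounded and tends to $0$ as $\theta\to+\infty$. The other limit is proved in the same way.

(ii) Let $Y$ be an independent copy of $X$. Symmetrizing in $X$ and $Y$,

$$\operatorname{Im}\big(M'(z)\overline{M(z)}\big)=\tfrac12\,\mathbf E\big[e^{\theta(X+Y)}(X-Y)\sin u(X-Y)\big].$$

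This is positive for $0<u\le\pi$, because $|X-Y|<1$ and $X$ is not constant. Divide by $|M(z)|^2$.

(iii) In both cases $g(0)=0$, the function $g$ is real on the real axis, and it grows at most linearly in $\mathscr S$. The function

$$y\mapsto\frac{g(y)}{e^y-1}\cdot\frac{e^y}{e^y-w}$$

decays exponentially at both ends of $\mathscr S$. Its only possible pole there is $y=z$, with residue $g(z)/(w-1)$. Integrate it around the boundary of $\mathscr S$ and substitute $\alpha=e^{\operatorname{Re}y}$. This gives the formula with

$$p_g(\alpha)=\frac1\pi\operatorname{Im}g(\log\alpha+i\pi).$$

For $g(z)=z$ this equals 1. For $g=\Lambda_X'$ it is bounded and positive by (i) and (ii).

(iv) Since $\zeta'=(w-1)/w$, part (iii) with $g=\Lambda_X'$ gives

$$\frac{\Lambda_X'(z)}{\zeta'(z)}=\int_0^\infty\frac{w}{w+\alpha}\,\frac{p_g(\alpha)\,d\alpha}{1+\alpha}.$$

This has nonnegative imaginary part for $0<u<\pi$. The curve $L$ starts at the origin, where $\Lambda_X=0$. Along $L$, the value $\zeta=\log(\sin u/u)+u\cot u$ is real and decreasing in $u$. Hence $d\operatorname{Im}\Lambda_X=\operatorname{Im}(\Lambda_X'/\zeta')\,d\zeta\le0$ along $L$. □

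### B Proof of Theorem 2

Proof: Let $\phi_j$ be the characteristic function of $\eta_j$. Integration by parts gives $|\phi_j(u)|\le K/|u|$.

We use Cramér's inequality [Pet75, Chapter I, Theorem 1]. It states that if a characteristic function has modulus at most $c<1$ for $|u|\ge B$, then its modulus is at most $1-(1-c^2)u^2/(8B^2)$ for $|u|<B$. Take $c=1/2$ and $B=2K$. With $\kappa=3/(64K^2)$, the two estimates yield

$$|\phi_j(u)|\le(1+\kappa u^2)^{-1/2}\qquad\text{for all real }u.\tag{13}$$

Expanding at $u=0$ shows that $\kappa\le\mathbf{Var}(\eta_j)\le1$.

Consider any sequence of admissible instances with $n\to\infty$. It suffices to prove the conclusion for all large $n$ along it. By the central limit theorem, $q/\sqrt{\mathbf{Var}(S)}\to\Phi^{-1}(1-\epsilon)>0$. So $q$ is positive and of exact order $\sqrt n$.

Suppose that $\mathbf P[S_{\boldsymbol\gamma}>q]>\epsilon$ for some $\boldsymbol\gamma\in[0,1]^n$. Chebyshev's inequality gives $\mathbf{Var}(S_{\boldsymbol\gamma})\ge\epsilon q^2$. Take any $\boldsymbol\lambda$ with $\boldsymbol\gamma\le\boldsymbol\lambda\le\mathbf 1$ and any index $j$. Put $Y=\sum_{k\ne j}\lambda_k\eta_k$ and $v^2=\mathbf{Var}(Y)$. Then $\epsilon q^2-1\le v^2\le n$ and $v^2\le\sum_{k\ne j}\lambda_k^2$.

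By (13) and the inequality $1+\lambda^2y\ge(1+y)^{\lambda^2}$ for $y\ge0$ and $0\le\lambda\le1$, the characteristic function of $Y/v$ has modulus at most

$$(1+\kappa u^2/v^2)^{-v^2/2}\le(1+\kappa u^2/4)^{-2}\qquad(v\ge2).$$

This bound remains integrable after multiplication by $|u|$. Along any sequence of such choices, the characteristic function converges pointwise to $e^{-u^2/2}$. By Fourier inversion and dominated convergence, the derivative of the density of $Y/v$ converges uniformly to that of the standard normal density. The convergence is therefore also uniform over the choices of $\boldsymbol\gamma$, $\boldsymbol\lambda$ and $j$.

For large $n$, the interval $[(q-1)/v,(q+1)/v]$ stays in a fixed compact subset of $(0,\infty)$. So the density of $Y$ decreases on $[q-1,q+1]$, and $H(y)=\mathbf P[Y>y]$ is convex there. Hence

$$\lambda_j\mapsto\mathbf P[S_{\boldsymbol\lambda}>q]=\mathbf E[H(q-\lambda_j\eta_j)]$$

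is convex on $[0,1]$. By Jensen's inequality it is smallest at $0$, so it is nondecreasing.

Raising the weights to 1 one at a time now gives $\mathbf P[S>q]>\epsilon$, a contradiction. By Lemma 1, $V(q)\le\epsilon$. Since $S$ has a density, $\mathbf P[S>q]=\epsilon$. The lower bound in Lemma 1 then gives $V(q)=\epsilon$ and $\Gamma^*=q$. □
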